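# Taking Turns Is Not Cooperation: Tight Limits of Adaptive Budgets in Multi-Target Adversarial Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Training against $\ell_1$, $\ell_2$ and $\ell_\infty$ attacks can be modelled as a bargaining game, and Wang et al. proposed to improve it by adapting the players' budgets. We determine how far this idea can go in regularized logistic regression, with full-batch gradient steps, exact attacks, and budgets shared by all examples. Suppose that budgets may change by a factor $\Lambda\le\infty$. We construct two-feature instances on which MAX, started at zero with updates shorter than a small constant, has excess robust loss $\Omega(T^{-4}+(\Lambda T)^{-2})$ after $T$ steps. This holds for every schedule of budgets and learning rates, including schedules that know the optimum. For $\Lambda\ge2$, a schedule that knows the optimum attains this rate on every instance satisfying a smoothness and nondegeneracy condition. Under the same initialization and update bound, AVG keeps a constant excess loss on one of our instances for every schedule. In contrast, suitably weighting the players' gradients gives geometric convergence on all of them.

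## 1. Introduction

A classifier that resists one kind of adversarial perturbation often remains vulnerable to another. Multi-target adversarial training therefore runs several attacks and aggregates them. MAX follows the strongest attack, AVG averages the attacks [1], and MSD chooses between them at each attack step [2].

Wang et al. [3] interpret the attacks as players bargaining over an update direction. MAX always picks a *disagreement point*, at which one player supplies the whole gradient. They call it *player domination* when that player never changes. Their remedy, AdaptiveBudget, keeps the aggregation rule and rescales the budgets so that the players take turns. Their CIFAR-10 experiments limit the rescaling to a factor of two.

However, AdaptiveBudget is only one of many possible rules. Adjustable budgets let the learner choose both the winning player and the strength of its attack. Can the best such rule do as well as an agreement between the players?

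We show that it cannot, and we determine the price. We study full-batch regularized logistic regression with exact attacks, shared budgets, zero initialization and short updates. If budgets may change by a factor $\Lambda\in[2,\infty]$, the best excess loss of MAX on our hard instances is
$$\Theta\!\left(\frac1{T^4}+\frac1{\Lambda^2T^2}\right).$$
Thus a fixed cap gives the exponent two. Unlimited budgets raise it to four, and no further. The upper bound holds on every instance that is regular in the sense of Definition 2, using a schedule that knows the optimum. On one of the hard instances, AVG stays a constant away from the optimal loss whatever its budgets. An agreement with the right weights has error $e^{-\Omega(T)}$ on every regular instance.

## 2. Related work

**Dynamics of adversarial training.** Balcan et al. [4] and Wang et al. [3] show that alternating best responses can oscillate in SVM models. Feng and Paudice [5] give, for each horizon, a dataset on which $\ell_\infty$ adversarial logistic regression is slow for every constant learning rate. Its dimension grows with the horizon. These results fix the budgets. To our knowledge, ours is the first lower bound for multi-target training that covers all budget schedules. Its data distribution is fixed and has two features.

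**One gradient at a time.** The closest lower bounds concern permutation-based SGD. Rajput et al. [6] and Cha et al. [7] prove that no ordering beats inverse-quadratic decay in the number of epochs. They assume fixed component functions and a constant learning rate. Here the learner also chooses every learning rate and changes the functions through their budgets, and this freedom can change the exponent. As in [6], we use a quantity that drifts the wrong way under every ordering, and our upper bound cancels a leading ordering error.

**Minimax optimization and control.** Methods that combine several gradients minimize a maximum of smooth strongly convex functions at a geometric rate [8, 9]. Our bounds therefore concern the update rule rather than the available information. The mechanism behind the exponent four comes from the control system $\dot x=u$, $\dot z=x^2$. It underlies Fuller's chattering problem [10] and is a standard obstruction to local controllability [11].

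## 3. Preliminaries

### 3.1. Problem formulation

An *instance* consists of finitely many examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ with probabilities $\pi_i$, a ridge parameter $\mu>0$, and nominal budgets $\epsilon_1,\epsilon_2,\epsilon_\infty>0$. The classifier is $w\cdot x+b$. Write $\theta=(w,b)$, $u_i=y_ix_i$ and $\sigma(t)=1/(1+e^{-t})$. Unmarked norms are Euclidean, and $t_\pm=\max\{\pm t,0\}$. If every margin is reduced by $s\ge0$, the loss is
$$F(\theta,s)=\sum_i\pi_i\log\bigl(1+e^{s-u_i\cdot w-y_ib}\bigr)+\frac\mu2\|\theta\|^2 .$$

Let $N_p$ be the norm dual to $\ell_p$. With budget $\hat\epsilon$, the $\ell_p$-player's exact attack is $-y_i\hat\epsilon n$, where $n\in\partial N_p(w)$. It reduces every margin by the *level* $s=\hat\epsilon N_p(w)$. The gradient on the attacked data is
$$X=(X^w,X^b)=\nabla_\theta F(\theta,s)+\hat\epsilon\,\partial_sF(\theta,s)\,(n,0).\tag{1}$$
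Where $N_p$ is smooth, this equals
$$X_p(\theta,s)=\nabla_\theta F(\theta,s)+\lambda(\theta,s)\,a_p(w),\qquad \lambda=s\,\partial_sF,\quad a_p=\frac{\nabla N_p}{N_p}.\tag{2}$$
Vectors in $\mathbb R^d$ receive a zero intercept coordinate when needed.

The multi-target robust loss is
$$f(\theta)=\max_p f_p(\theta),\qquad f_p(\theta)=F\bigl(\theta,\epsilon_pN_p(w)\bigr).$$
It is $\mu$-strongly convex. Its minimizer $\theta^*=(w^*,b^*)$ and minimum $f^*$ therefore satisfy
$$f(\theta)-f^*\ge\tfrac\mu2\|\theta-\theta^*\|^2.\tag{3}$$

### 3.2. Bargaining with adaptive budgets

**Definition 1 (Runs).** Let $\Lambda\in[1,\infty]$ and $r>0$. At each step, a *$(\Lambda,r)$-run* chooses budgets $\hat\epsilon_p\in[\epsilon_p/\Lambda,\Lambda\epsilon_p]$ and a learning rate $\eta_t\ge0$, subject to $\|\theta_{t+1}-\theta_t\|\le r$. For $\Lambda=\infty$, all finite nonnegative budgets are allowed. MAX sets $\theta_{t+1}=\theta_t-\eta_tX$, where $X$ is the gradient of a player with the largest level. AVG uses the mean of the three gradients.

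All choices, including tie-breaking, may depend arbitrarily on the instance, the horizon and the past. This covers AdaptiveBudget with full-batch clipped gradient steps. It also covers MSD when, as in [3], MSD is identified with MAX because the attacks are solved exactly.

Put $s^*=\max_p\epsilon_pN_p(w^*)$, and call the players attaining this maximum *active*. Write $\lambda^*=\lambda(\theta^*,s^*)$ and $g_p=X_p(\theta^*,s^*)$.

**Definition 2 (Regular instance).** An instance is *regular* if $w^*\ne0$, each active $N_p$ is differentiable at $w^*$, and $\sum_p\gamma_pg_p=0$ for some strictly positive probability vector $\gamma$ on the active players.

For these three norms, differentiability at $w^*$ implies smoothness nearby. Optimality then supplies nonnegative weights $\gamma$, so the last condition only asks that they be positive.

## 4. Convergence analysis

This section states the lower bounds. Their proofs are in the appendices.

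### 4.1. No budget schedule makes MAX fast

**Theorem 3.** There are constants $c,r>0$ and regular instances $I_\Lambda$, $\Lambda\in[1,\infty]$, sharing one data distribution in $\mathbb R^2$, with the following property. Every $(\Lambda,r)$-run of MAX on $I_\Lambda$ from $\theta_0=0$ satisfies, for all $T\ge1$,
$$\min_{t\le T}f(\theta_t)-f^*\ge c\left(\frac1{T^4}+\frac1{\Lambda^2T^2}\right).$$

**Remark 1.** On $I_\infty$, the data push the intercept upward in proportion to the squared deviation of $(w,s)$ from $(w^*,s^*)$. No player's gradient vanishes at that point. Steps of size $\eta$ therefore force a deviation of order $\eta$ and an intercept bias of order $\eta^2$. Progress requires steps of order $1/T$, which explains the loss $T^{-4}$. Under a finite cap, we replace the intercept by $b+\nu\|w\|^2/2$ with $\nu\asymp1/\Lambda$. Its curvature adds a bias of order $\nu\eta$.

### 4.2. Equal weights fail, and the right weights succeed

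**Theorem 4.** There are constants $c,r>0$ such that every $(\infty,r)$-run of AVG on $I_\infty$ from $\theta_0=0$ satisfies $f(\theta_t)-f^*\ge c$ for all $t$.

The following standard observation provides the comparison.

**Proposition 5.** On a regular instance, from any $\theta_0$ and for any $r>0$, updates of length at most $r$ along convex combinations of the nominal gradients can achieve $f(\theta_T)-f^*=e^{-\Omega(T)}$.

*Proof.* MAX with nominal budgets is the subgradient method on $f$. Let $G_0$ bound the subgradients within distance $\|\theta_0-\theta^*\|$ of $\theta^*$. Fix $\varrho>0$ and take $\eta=\min\{r/G_0,\mu\varrho^2/G_0^2\}$. While $\|\theta_t-\theta^*\|\ge\varrho$,
$$\|\theta_{t+1}-\theta^*\|^2\le(1-2\mu\eta)\|\theta_t-\theta^*\|^2+\eta^2G_0^2\le(1-\mu\eta)\|\theta_t-\theta^*\|^2.\tag{4}$$
So any given neighborhood of $\theta^*$ is reached in boundedly many steps. Then switch to gradient descent on $\sum_p\gamma_pf_p$ with a small constant learning rate. This function is strongly convex, smooth near $\theta^*$, and stationary there. The iterates converge geometrically, and $f$ is locally Lipschitz. ∎

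**Remark 2.** If only one player is active, the second phase is MAX itself under player domination. So domination is the easy case for these gradient steps. This disagrees with Theorem 4 of [3], which asserts that domination increases every player's loss. For an $L$-smooth loss and $\eta<2/L$, the dominant player's loss falls by at least $\eta(1-L\eta/2)\|X\|^2$. The proof in [3] reverses the sign of the linear term in the strong convexity inequality. Their SVM oscillation result concerns best responses and is a separate matter.

## 5. Attaining the limit via centered turns

**Theorem 6.** For every regular instance, initial point $\theta_0$ and $r>0$, there is a constant $C$ with the following property. For all $\Lambda\in[2,\infty]$ and $T\ge1$, some $(\Lambda,r)$-run of MAX satisfies
$$f(\theta_T)-f^*\le C\left(\frac1{T^4}+\frac1{\Lambda^2T^2}\right).$$
For $\theta_0=0$ and fixed $r$, one constant serves all the instances $I_\Lambda$.

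Theorem 3 is therefore tight in both $T$ and $\Lambda$ for $\Lambda\ge2$. The schedule uses $\theta^*$, and its purpose is to prove tightness.

Relabel the active players as $j=1,\dots,K$, where $K\le3$. Put $a_j=a_j(w^*)$ and $\bar a=\sum_j\gamma_ja_j$. Stationarity gives $g_j=\lambda^*(a_j-\bar a)$. Let $V=\operatorname{span}\{g_j\}$, and decompose the error as
$$e=\theta-\theta^*=e_V+z,\qquad e_V\in V,\quad z\perp V.$$
Define a closed, centered polygon in $V$ by
$$\xi_{j+1}=\xi_j-\gamma_jg_j,\qquad \xi_{K+1}=\xi_1,\qquad \sum_j\gamma_j\xi_j=0,$$
and put $\Gamma=\frac12\sum_j\|\gamma_jg_j\|^2$.

To *call player $j$ at level $s$*, give it the budget $s/N_j(w)$ and halve the other nominal budgets. Near $(\theta^*,s^*)$, this respects a cap of two and makes $j$ the winner.

For $\xi\in V$, the routine $\mathrm{Move}(\xi)$ writes $\Delta=e_V-\xi$ as $\sum_jt_jg_j$ with $0\le t_j=O(\|\Delta\|)$. Such coefficients exist because any multiple of $\gamma$ may be added to them. The routine then calls each player $j$ at level $s^*$ with learning rate $t_j$.

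> **Algorithm 1: Centered turns**
>
> 1. Replace $\Lambda$ by $\min\{\Lambda,T\}$. Run MAX with nominal budgets until $\|e\|\le\tau_0^2$, for a small constant $\tau_0$. Set $\tau=\tau_0$ and run $\mathrm{Move}(\tau\xi_1)$ twice.
> 2. While at least 13 steps remain:
>    - **Cycle.** Fix $s=s^*(1+\bar a\cdot z)$. For $j=1,\dots,K$, call player $j$ at level $s$ with learning rate $\tau\gamma_j$.
>    - **Correction.** Give the first active player $\Lambda$ times its nominal budget and halve the others. Use learning rate $\tau^2\Gamma/\lambda$, with $\lambda$ evaluated at the current point and level.
>    - **Recenter.** Set $\tau\leftarrow\tau/(1+\mu\tau/4)$ and run $\mathrm{Move}(\tau\xi_1)$.
> 3. Run $\mathrm{Move}(0)$ twice. Use learning rate zero in the remaining steps.

Centering removes the order-$\tau^2$ error in $z$, except for one term. That term always amounts to too little shrinkage of $w$. A large budget with a tiny learning rate supplies almost pure shrinkage, so the correction cancels the term up to $O(\tau^2/\Lambda)$.

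## 6. Conclusion

In full-batch logistic regression with exact attacks and short updates, shared adaptive budgets cannot replace an agreement between the players. From zero initialization, the best worst-case exponent of MAX on regular instances is two under any fixed cap $\Lambda\ge2$, and four without a cap. AVG may fail to approach the optimum at all.

Our constants are not optimized, and the update bound $r$ is small. The results concern the training loss of the iterates. They do not address momentum, iterate averaging, per-example budgets, or the accuracy gains observed for deep networks in [3].

## A. Additional lemmas

Positive constants $c,C$ may change from line to line. They never depend on $\Lambda$, the time, or the schedule.

**Lemma 7.** There are $s^\circ,r_0,c>0$ and a finite sum $q(s,\rho)=\sum_kc_k\sigma(s+\alpha_k\rho)$ with real coefficients such that $q(s^\circ,1)=0$ and
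$$q(s,\rho)\ge c\min\{1,(s-s^\circ)^2+(\rho-1)^2\}\qquad\text{for all }s\ge0,\ \rho\ge-r_0.$$

*Proof.* Put $E=e^{-s}\in[0,1]$. For $\rho>0$ define
$$\mathcal S\varphi(E,\rho)=\sum_{m\ge0}(-E)^m\varphi(m\rho).$$
For $k>0$, this operator sends $e^{-k\rho}$ to $\sigma(s+k\rho)$. Extending $\varphi$ by zero to negative arguments gives
$$(1+E)\,\mathcal S\varphi=\sum_{m\ge0}(-E)^m\bigl(\varphi(m\rho)-\varphi((m-1)\rho)\bigr).\tag{5}$$

*Step 1: a local zero.* Let $A_1=4/(3\cdot0.9)$ and $A_4=1/(3\cdot0.9^4)<0.51$. The convex polynomial $\psi(E)=1-A_1E+A_4E^4$ has a nondegenerate minimum of value zero at $0.9$. Take $\varphi=\varphi_1+\varphi_4$, where both terms are smooth and nonnegative and:

- $\varphi_1$ is supported in $[0.9,1.1]$ and has a unique, nondegenerate maximum $A_1$ at $1$;
- $\varphi_4\le A_4$ is supported in $[3.5,4.5]$ and equals $A_4$ on $[3.6,4.4]$.

On the rectangle $\mathcal R=[0,1]\times[0.9,1.1]$, only $m=1$ and $m=4$ contribute. Hence
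$$1+\mathcal S\varphi=\psi(E)+E\bigl(A_1-\varphi_1(\rho)\bigr).\tag{6}$$
This function is nonnegative, vanishes only at $(0.9,1)$, and has positive definite Hessian there.

For $\rho\in[0.8,0.9]\cup[1.1,\infty)$, the bump $\varphi_1$ contributes nothing. At most one odd multiple of $\rho$ lies in $[3.5,4.5]$, so $\mathcal S\varphi\ge-A_4$.

For every $\rho>0$, identity (5) gives $|\mathcal S\varphi|\le E\int|\varphi'|$. Applying it twice gives $|\mathcal S\varphi|\le2\rho\int|\varphi''|$. Choose $\delta\in(0,0.8)$ so that $|\mathcal S\varphi|\le1/4$ for $\rho\le\delta$.

*Step 2: positivity elsewhere.* For large $M$, let
$$B=\sigma(s+M\rho)+e^{0.85M}\bigl[\sigma(s+2M\rho)-\sigma(s+M\rho)\bigr].$$
The bracket is at least $\frac E4(e^{-M\rho}-e^{-2M\rho})\ge0$. We claim that $B+\mathcal S\varphi\ge1/4$ outside $\mathcal R$.

- For $\rho\le\delta$, use $B\ge1/2$.
- For $\delta\le\rho\le0.8$, the second term of $B$ is at least $\frac E4e^{0.05M}(1-e^{-M\delta})$. For large $M$, this is at least $|\mathcal S\varphi|$.
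- For the remaining $\rho$, use $B+\mathcal S\varphi\ge\sigma(0.8M)-A_4$.

On $\mathcal R$, in the variables $(E,\rho)$, we have $\|B-1\|_{C^2}=O(M^2e^{-0.05M})$.

*Step 3: finitely many terms.* The function $t\mapsto\varphi(-\log t)$ extends smoothly to $[0,1]$ and vanishes near $0$. Approximate it within $\varepsilon$ in $C^2[0,1]$ by a polynomial $Y$ with $Y(0)=0$. Put $\tilde\varphi(\rho)=Y(e^{-\rho})$. Then $\tilde q=B+\mathcal S\tilde\varphi$ is a finite sum of the required form.

By (5), $|\mathcal S(\tilde\varphi-\varphi)|$ is at most $|(\tilde\varphi-\varphi)(0)|$ plus the total variation of $\tilde\varphi-\varphi$. This is $O(\varepsilon)$, uniformly in $E$ and $\rho>0$. On $\mathcal R$, the $m$th term and its first two derivatives are $O(\varepsilon(m+1)^2e^{-0.9m})$. So the error is also $O(\varepsilon)$ in $C^2(\mathcal R)$.

Finally set
$$q=\tilde q-\sigma(s)\min_{\mathcal R}\bigl[(1+E)\tilde q\bigr].$$
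Since $\sigma(s)=1/(1+E)$, the minimum of $q$ on $\mathcal R$ is zero. For large $M$ and small $\varepsilon$, we have $q\ge1/5$ for $\rho>0$ outside $\mathcal R$. Also, $q$ is arbitrarily close to (6) in $C^2(\mathcal R)$. It is therefore strongly convex on a fixed small disc about $(0.9,1)$, and positive on the part of $\mathcal R$ outside the disc of half that radius. Its zero $(E^\circ,\rho^\circ)$ is thus unique and interior, and $q$ grows quadratically from it.

Put $s^\circ=-\log E^\circ$, and note that $|E-E^\circ|\ge c\min\{1,|s-s^\circ|\}$. The function $q$ is Lipschitz in $\rho$ uniformly in $s$, so $q\ge1/6$ for small nonpositive $\rho$. Rescaling $\rho$ by $\rho^\circ$ completes the proof. ∎

The next lemma collects everything we need about the hard instances.

**Lemma 8.** There are constants $R,c,C$ such that, for every sufficiently small $c_0>0$, the following holds. For $\Lambda\in[1,\infty]$, put $\nu=c_0/\Lambda$. There is a regular instance $I_\Lambda$, with data independent of $\Lambda$, such that $\|w^*-(2,1)\|\le0.1$ and $|b^*|\le C\nu$. Define
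$$v=w-w^*,\qquad \zeta=b-b^*+\tfrac\nu2\bigl(\|w\|^2-\|w^*\|^2\bigr),\qquad D=\min\{1,\|(v,s-s^*)\|\}.$$
Let $w\in\Omega=[-r_0,R+1]^2$ and $b\in\mathbb R$. Let $X$ be a gradient (1) of a player $p$ with budget at most $\Lambda\epsilon_p$ and level $s$. Then:

**(a)** $-X^b-\nu\,w\cdot X^w\ge cD^2-C\zeta_+$.

**(b)** $X^w_j\ge-C$ if $w_j>0$, $\;X^w_j\ge0$ if $w_j\ge R$, and $X^w_j\le0$ if $w_j<0$.

**(c)** If $D+|\zeta|\le c$, then $\|X-g_p\|\le C(D+|\zeta|)$. Each of $g_1,g_2,g_\infty$ has a $w$-coordinate that is at least $c$. For $\nu=0$, the mean of their second coordinates is $\lambda^*/90$.

*Proof.*

*Step 1: the data.* At $w^\circ=(2,1)$,
$$a_1=(\tfrac12,0),\qquad a_2=(\tfrac25,\tfrac15),\qquad a_\infty=(\tfrac13,\tfrac13).$$
Put $\bar a^\circ=\frac12(a_1+a_\infty)=(\frac5{12},\frac16)$. We specify each example by $(u,y)$, with $x=yu$. Let $\vartheta>0$ be small, and let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors.

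For each nonzero term of $q$ and each $j\in\{1,2\}$, include an outlier with $u=-(\alpha_k/w_j^\circ)\mathbf e_j$, label $\operatorname{sign}c_k$ and probability $\vartheta|c_k|$. Split the remaining probability $\pi^0$ equally between $(u^0,+1)$ and $(u^0,-1)$, where
$$u^0=s^\circ\bar a^\circ+w^\circ+u^\perp,\qquad u^\perp\perp w^\circ.$$
At $b=0$, these last two examples cancel in $\partial_bF$. Hence
$$Q(w,s):=-\partial_bF(w,0,s)=\vartheta\bigl[q(s,w_1/2)+q(s,w_2)\bigr].\tag{7}$$

Since $s^\circ-u^0\cdot w^\circ=-5$, the equation $\nabla_wF+\lambda\bar a^\circ=0$ at $(w^\circ,0,s^\circ)$ reads
$$\pi^0\sigma(-5)(w^\circ+u^\perp)+m=\mu w^\circ.$$
Here $m=O(\vartheta)$ is the outliers' contribution, which does not depend on $u^\perp$ or $\mu$. The component orthogonal to $w^\circ$ determines $u^\perp=O(\vartheta)$. The parallel component determines $\mu=\mu^\circ=\sigma(-5)+O(\vartheta)$.

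Let $U=\sum_i\pi_i\sigma(s-u_i\cdot w-y_ib)u_i$. We have $\|U\|\le C_0$ for a constant $C_0\ge1$ independent of small $\vartheta$. Fix $R=4C_0/\sigma(-5)$. For $w\in\Omega$, any $b$ and any $s\ge0$, the two main examples contribute at least $\frac12\pi^0\sigma(-u^0\cdot w)u^0_j$ to $U_j$. This is bounded below by a positive constant independent of small $\vartheta$. Fix $\vartheta$ so small that $U_j>0$ throughout this region and $\mu^\circ>\sigma(-5)/2$.

Now $X^w_j=-U_j+\mu w_j+\hat\epsilon\,\partial_sF\,n_j$, and $n_jw_j\ge0$ for each of the three norms. This proves (b) for every $\mu\ge\sigma(-5)/4$.

*Step 2: the ridge parameter and budgets.* Put $S(\theta,s)=w\cdot\nabla_wF+s\,\partial_sF$. Euler's identity $n\cdot w=N_p(w)$ gives $w\cdot X^w=S(\theta,s)$ for every player. The left side of (a) is therefore $-\partial_bF-\nu S$. Let $h(w,s)$ be its value at $b=\beta-\nu\|w\|^2/2$.

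With this value of $b$, consider five equations in the five unknowns $(w,s,\beta,\mu)$:
$$\nabla_{w,s}h=0,\qquad h=0,\qquad S=0.$$
For $\nu=0$, they hold at $(w^\circ,s^\circ,0,\mu^\circ)$. There $h=Q$ for every $\mu$. To see that the Jacobian is invertible, consider a vector in its kernel.

- The equation $h=0$ forces $d\beta=0$, since $\nabla Q=0$ and $\partial_\beta h=-\partial_b^2F<0$.
- The equation $\nabla h=0$ then forces $d(w,s)=0$, since $\nabla^2Q\succ0$ by (7) and Lemma 7.
- The equation $S=0$ then forces $d\mu=0$, since $\partial_\mu S=\|w^\circ\|^2$.

The implicit function theorem gives a solution $(w^*,s^*,\beta,\mu)$ within $O(\nu)$ of the original one. Use this $\mu$, put $b^*=\beta-\nu\|w^*\|^2/2$, and set
$$\epsilon_1=\frac{s^*}{w_1^*},\qquad \epsilon_\infty=\frac{s^*}{w_1^*+w_2^*},\qquad \epsilon_2=\frac{s^*}3.$$
The $\ell_1$- and $\ell_\infty$-players have level $s^*$ at $w^*$, and the $\ell_2$-player has a smaller level.

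The equations $h=S=0$ imply $\partial_bF=0$. They also imply that $\bar a=-\nabla_wF/\lambda^*$ lies on the line $\{a:a\cdot w^*=1\}$, which contains all three $a_p(w^*)$. For small $\nu$, continuity places $\bar a$ strictly between $a_1(w^*)$ and $a_\infty(w^*)$. Thus $(w^*,b^*)$ minimizes $f$, and the instance is regular.

At $\nu=0$, the vectors $g_p/\lambda^*=a_p-\bar a$ for $p=1,2,\infty$ are
$$(\tfrac1{12},-\tfrac16),\qquad(-\tfrac1{60},\tfrac1{30}),\qquad(-\tfrac1{12},\tfrac16).$$
Property (c) follows from continuity in $\nu$, local smoothness of (2), and $|b-b^*|\le|\zeta|+C\|v\|$.

*Step 3: property (a).* For finite $\Lambda$, permitted levels on $\Omega$ satisfy $s\le C\Lambda$. Hence $\nu(1+s)\le Cc_0$, which also holds when $\nu=0$. It follows that
$$|h-Q|\le C\nu(1+s)\le Cc_0.$$
On a fixed small ball about $(w^\circ,s^\circ)$, we also have $h-Q=O(\nu)$ in $C^2$. So $h$ is uniformly strongly convex on that ball, with value and gradient zero at $(w^*,s^*)$. Outside the ball, $Q$ is bounded below by a positive constant. For small $c_0$, we obtain $h\ge cD^2$ at every permitted level.

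Finally, $\mu\le\partial_b^2F\le\mu+1/4$ and $|\nu\,\partial_bS|\le C\nu(1+s)\le Cc_0$. The $b$-derivative of $-\partial_bF-\nu S$ therefore lies in $[-C,0]$ for small $c_0$. Since $b=\beta-\nu\|w\|^2/2+\zeta$, property (a) follows. ∎

## B. Proofs

For both lower bounds, take $r\le\min\{r_0,1/4\}$. By Lemma 8(b), a negative coordinate of $w$ cannot decrease, and a coordinate above $R$ cannot increase. A run from zero therefore keeps $w$ in $[-r,R+r]^2\subseteq\Omega$. Primes denote values after one step.

### B.1. Proof of Theorem 3

Define
$$G(v)=\sum_{j=1}^2\min\{(v_j)_-,\tfrac12\}^3,\qquad \Phi=\zeta+\kappa G(v),$$
where $\kappa>0$ is a small constant. Note that $\zeta\le\Phi$.

If $w_j\le0$, the $j$th term of $G$ equals $1/8$ before and after the step. If $w_j>0$, Lemma 8(b) gives $v_j'\le v_j+C\eta$. The $j$th term is nonincreasing, and its slope on $[v_j,\infty)$ has magnitude at most $3\min\{(v_j)_-,\frac12\}^2$. Hence
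$$G(v')-G(v)\ge-C\eta D^2.$$
Expanding $\|w'\|^2$ and using Lemma 8(a),
$$\zeta'-\zeta\ge\eta(cD^2-C\zeta_+)+\tfrac\nu2\|w'-w\|^2.\tag{8}$$
Fix $\kappa$ small enough that
$$\Phi'-\Phi\ge\eta\bigl(\tfrac c2D^2-C\zeta_+\bigr)+\tfrac\nu2\|w'-w\|^2.\tag{9}$$
Initially $G=1/4$ and $\zeta=O(\nu)$. Fix $c_0$ small enough that $\Phi_0\ge\kappa/8$.

Choose a small constant $\bar\zeta>0$, and then take $r$ sufficiently small. Each step falls into one of three cases.

*Case 1: $\zeta>\bar\zeta$.* Since $\zeta$ is Lipschitz on $\Omega\times\mathbb R$, we have $\Phi'\ge\zeta'\ge\bar\zeta/2$.

*Case 2: $\frac c2D^2\ge C\zeta_+$.* Then (9) gives $\Phi'\ge\Phi$.

*Case 3: neither condition holds.* Now $0<\zeta\le\bar\zeta$ and $\|v\|\le D\le C\sqrt\zeta$. By Lemma 8(c), some coordinate satisfies $X_j^w\ge c_1$ for a constant $c_1>0$. In particular, $c_1\eta\le r$. Inequality (9) gives
$$\Phi-\Phi'\le C\eta\zeta\le\zeta/2.$$
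For $\nu>0$, it also gives
$$\Phi-\Phi'\le C\eta\zeta-\tfrac12\nu c_1^2\eta^2\le C\zeta^2/\nu.$$
Moreover, $G(v)\le C\zeta^{3/2}$ and $G(v')\ge(c_1\eta-C\sqrt\zeta)_+^3$. Substituting $\eta=k\sqrt\zeta$ and using (8),
$$\Phi-\Phi'\le\zeta^{3/2}\sup_{k\ge0}\bigl[Ck+C-\kappa(c_1k-C)_+^3\bigr]\le C\zeta^{3/2}.$$

By induction, $\Phi$ stays positive. At each step, either $\Phi'\ge\bar\zeta/2$ or
$$\Phi'\ge(1-\alpha)\Phi,\qquad \alpha=\min\{\tfrac12,\ C\sqrt\Phi,\ C\Phi/\nu\},$$
where the last entry is omitted if $\nu=0$. For $0\le\alpha\le1/2$, we have $(1-\alpha)^{-1/2}\le1+\alpha$ and $(1-\alpha)^{-1}\le1+2\alpha$. In the second alternative, $\Phi^{-1/2}$ thus increases by at most $C$, and $\Phi^{-1}$ by at most $2C/\nu$. Consequently
$$\Phi_t\ge c\max\{(t+1)^{-2},\ \nu(t+1)^{-1}\}.$$
The function $\Phi$ is Lipschitz on $\Omega\times\mathbb R$ and vanishes at $\theta^*$. So $\|\theta_t-\theta^*\|\ge c\Phi_t$. Apply (3) with $\nu=c_0/\Lambda$. ∎

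### B.2. Proof of Theorem 4

Here $\nu=0$, $w^*=(2,1)$ and $\zeta=b$. Choose a small $\delta\le1/8$, then $\kappa\le1/8$ small compared with $\delta^2$, and then $r\le2\kappa\delta$. Define
$$\Psi=b+\kappa\chi(v_2),\qquad \chi(t)=\min\{(\delta-t)_+,\tfrac12\}.$$
Initially $\Psi=\kappa/2$. We show that each step preserves $\Psi\ge2\kappa\delta$.

If $b>4\kappa\delta$, then $\Psi'\ge b-r\ge2\kappa\delta$. So assume $b\le4\kappa\delta$, and let $D_p$ be the value of $D$ at player $p$'s level. Averaging Lemma 8(a) gives
$$b'-b\ge\eta\Bigl(\tfrac c3\sum_pD_p^2-4C\kappa\delta\Bigr).$$

Suppose that some $D_p\ge\delta/2$. If $w_2\le0$, then $\chi$ equals $1/2$ before and after the step. Otherwise, Lemma 8(b) shows that $\chi$ falls by at most $C\eta$. Hence
$$\Psi'-\Psi\ge\eta\bigl(c\delta^2/12-4C\kappa\delta-C\kappa\bigr)\ge0.$$

Suppose instead that every $D_p<\delta/2$. Then $v_2$ and $v_2'$ lie in $[-\delta,\delta]$, where $\chi(t)=\delta-t$. The inequality $\Psi\ge2\kappa\delta$ forces $b\ge0$, so $D_p+|\zeta|\le\delta$. By Lemma 8(c), the second coordinate of the averaged gradient is at least $\lambda^*/90-C\delta\ge\lambda^*/180$. Hence
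$$\Psi'-\Psi\ge\eta\kappa\bigl(\lambda^*/180-4C\delta\bigr)\ge0.$$

Thus $\Psi_t\ge2\kappa\delta$ for all $t$, whereas $\Psi(\theta^*)=\kappa\delta$. Since $\Psi$ is 2-Lipschitz, $\|\theta_t-\theta^*\|\ge\kappa\delta/2$. Apply (3). ∎

### B.3. Proof of Theorem 6

By enlarging $C$, we may assume that $T$ exceeds a constant. Replacing $\Lambda$ by $\min\{\Lambda,T\}$ changes the claimed bound by at most a factor of two. We use the notation of Section 5 and let $P$ be the orthogonal projection onto $V^\perp$.

Put $\omega=\omega(\tau)=\tau^2+\tau/\Lambda$, so that $\tau^2\le\omega\le2\tau$. We show that each cycle starts with
$$\|z\|\le A\omega,\qquad \|e_V-\tau\xi_1\|\le\tau^2.\tag{10}$$
We choose $A$ large and then $\tau_0$ small. Constants in $O(\cdot)$ are independent of $A$, $\tau$ and $\Lambda$. Those in $O_A(\cdot)$ may depend on $A$.

The estimates below keep all iterates after the warm start within $O_A(\tau_0)$ of $\theta^*$. For small $\tau_0$, the active norms are therefore smooth, the calls are permitted, and the updates have length at most $r$.

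*The routine Move.* Since $X_j(\theta,s^*)=g_j+O(\|\theta-\theta^*\|)$, the routine sends $e$ to
$$e-\Delta+O\bigl(\|\Delta\|(\|\Delta\|+\|e\|)\bigr).\tag{11}$$
By (4), the warm start takes boundedly many steps. The two initial moves have errors $O(\tau_0^2)$ and $O(\tau_0^3)$. They establish (10).

*The cycle.* By (10), player $j$ is called at
$$\theta_j=\theta^*+z+\tau\xi_j+O(\tau^2+\tau\|z\|),$$
where $z$ denotes its value at the start of the cycle. Since $a_j-\bar a\in V$, we have $a_j\cdot z=\bar a\cdot z$. The nominal level of every active player at $\theta^*+z$ is therefore $s+O(\|z\|^2)$. With $J_j=D_\theta X_j(\theta^*,s^*)$, Taylor's theorem gives
$$X_j(\theta_j,s)=g_j+\nabla^2f_j(\theta^*)z+\tau J_j\xi_j+O(\tau^2+\tau\|z\|+\|z\|^2).$$
Let $H=\sum_j\gamma_j\nabla^2f_j(\theta^*)\succeq\mu I$. The total displacement in the cycle is
$$-\tau Hz-\tau^2\sum_j\gamma_jJ_j\xi_j+O(\tau^3)+O_A(\tau^2\omega).\tag{12}$$

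*The remaining bias.* Differentiating (2) gives
$$J_j\xi=\nabla_\theta^2F\,\xi+(\nabla_\theta\lambda\cdot\xi)\,a_j+\lambda^*\Bigl(\frac{\nabla^2N_j}{N_j}\,\xi-(a_j\cdot\xi)\,a_j\Bigr).$$
Every $\xi\in V$ has zero intercept coordinate and is orthogonal to $w^*$, because $a_j\cdot w^*=1$ for all $j$. Thus $\nabla^2N_j\,\xi$ is zero for the two polyhedral norms, and equals $\xi/\|w^*\|$ for the Euclidean norm. In each case $P$ annihilates it.

Using $Pa_j=P\bar a$ and $\lambda^*a_j=\lambda^*\bar a+g_j$, we obtain
$$PJ_j\xi=\mathcal M\xi-(g_j\cdot\xi)P\bar a\qquad(\xi\in V),$$
for a linear map $\mathcal M$ independent of $j$. Since the polygon is centered, $\sum_j\gamma_j\mathcal M\xi_j=0$. Since it is closed,
$$\sum_j\gamma_jg_j\cdot\xi_j=\sum_j(\xi_j-\xi_{j+1})\cdot\xi_j=\tfrac12\sum_j\|\xi_j-\xi_{j+1}\|^2=\Gamma.$$
The projection of the second term of (12) is therefore exactly $+\tau^2\Gamma P\bar a$.

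*The correction.* Its level is at least $\Lambda s^*/2$. Since $\partial_sF$ is positive and increasing in $s$, we have $\lambda\ge c\Lambda$. Near $\theta^*$, the gradient $\nabla_\theta F$ is bounded uniformly in $s$. By (2), the displacement is
$$-\tau^2\Gamma a_1+O(\tau^2\|e\|+\tau^2/\Lambda),$$
where $a_1$ belongs to the first active player. Its leading term cancels the bias, because $Pa_1=P\bar a$.

*Recentering.* Let $\tau'=\tau/(1+\mu\tau/4)$. The next move has $\|\Delta\|=O(\tau^2)+O_A(\tau\omega)$ and $\|e\|=O(\tau)+O_A(\omega)$. By (11), its error is $O(\tau^3)+O_A(\tau^2\omega)$. For small $\tau_0$, this is at most $\tau'^2$, which restores the second part of (10).

The new value of $z$ is
$$z'=(I-\tau PH)z+O(\tau\omega)+O_A(\tau^2\omega).$$
On $V^\perp$, the operator $I-\tau PH$ has norm at most $1-\mu\tau$ for small $\tau$. Taking $A$ large and then $\tau_0$ small gives
$$\|z'\|\le(1-\mu\tau/2)A\omega(\tau)\le A\omega(\tau').$$
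This completes the induction.

*The final steps.* Each pass of the loop takes at most seven steps and increases $1/\tau$ by $\mu/4$. So the loop ends with $\tau=O(1/T)$. Now absorb $A$ into the constants. By (11), the first $\mathrm{Move}(0)$ leaves $\|e_V\|=O(\tau^2)$ and $\|z\|=O(\omega)$. The second leaves $\|e_V\|=O(\tau^2\omega)=O(\omega^2)$ and $\|z\|=O(\omega)$.

Near $\theta^*$, only active players can attain the maximum defining $f$. Their gradients at $\theta^*$ lie in $V$. Hence
$$f(\theta_T)-f^*\le\max_j g_j\cdot e+O(\|e\|^2)=O(\omega^2)=O\bigl(T^{-4}+(\Lambda T)^{-2}\bigr).$$

Finally, the instances $I_\Lambda$ form a compact family that is continuous in $\nu\in[0,c_0]$. They have the same two active players. Their weights $\gamma_j$, gradient norms $\|g_j\|$, distances from the kinks of the norms, and gaps to the inactive player are bounded away from zero. All the constants above can therefore be chosen uniformly over this family. ∎
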